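# Measuring Model Collapse from the Collapsed Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is repeatedly retrained on its own samples, rare words disappear at a speed that can be computed from the original corpus. We ask the reverse question: what can be inferred about the forgotten words from the $k$-th generation alone? We answer it for maximum likelihood training of a discrete distribution on $m$ words with $n\ge m$ samples per generation. The original vocabulary size can be estimated to within $o(m)$ if and only if $k=o(\log m)$, however large $n$ is. In this range the minimax error exponent is a harmonic measure determined by the iterates of $e^{s-1}$. For $k$ of order $\log m$, we identify exactly what survives: the Laguerre transform of the original word counts on the interval $[0,(\log m)/k]$. This gives the limiting minimax risk of every continuous functional of the counts. It also shows that generation $k$ is then worth $n/k$ original tokens, although about $2n/k$ of them still have descendants.

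## 1 Introduction

Generative models trained on the output of earlier models lose the tails of the data [17]. Suresh, Thangaraj and Khandavally [18] quantified this loss for a basic language model. Start from a corpus $S_0$ of $n$ tokens over the alphabet $\{1,\dots,m\}$, and let $N_{t,v}$ be the number of occurrences of word $v$ in $S_t$. For $t=0,1,\dots$,

$$
\Theta_t=(N_{t,1},\dots,N_{t,m})/n\quad\text{(train)},\qquad S_{t+1}\sim\Theta_t^{\otimes n}\quad\text{(sample)}.\tag{1}
$$

They bound the expectation of $\mathrm{uniq}_k$, the number of distinct words in $S_k$, in terms of the counts in $S_0$.

Someone who inherits a synthetic corpus has $S_k$ but not $S_0$. The forgotten words cannot be named, but they may be countable, as unseen species are counted from the rare species in a sample. So we ask: *for how long can a collapsing model tell how much it has forgotten?*

### 1.1 Our contributions

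The observer knows $m$, $n$ and $k$, and $S_0$ is arbitrary. All results are for the exact recursion (1), without Poisson sampling.

- **Forgotten mass.** A rescaled Good–Turing estimator recovers the total original probability of the forgotten words for polynomially many generations (Proposition 1).
- **Forgotten vocabulary.** For $k=o(\log m)$, the minimax error in estimating $\mathrm{uniq}_0/m$ is $m^{-(1+o(1))\omega_k/2}$. Here $\omega_k\sim1/k$ is a hitting probability of planar Brownian motion (Theorem 1). For $k\gg\log m$, the constant guess $1/2$ is asymptotically minimax (Corollary 1).
- **What survives.** Our main result concerns $(\log m)/k\to c$. Let $L_j$ be the $j$-th Laguerre polynomial. The function $x\mapsto\frac1m\sum_vL_{N_{0,v}}(x)$ can be recovered on $[0,c]$, and limiting count distributions for which it agrees there cannot be told apart (Theorem 2).
- **Consequences.** At this time scale, count distributions with tails $e^{-j^\gamma}$ are recoverable exactly when $\gamma\ge1/2$, and Zipfian ones are not (Corollary 2). The corpus $S_k$ has the same limiting risks as a subsample of $n/k$ original tokens (Corollary 3).

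### 1.2 Related works

Recursion (1) is the neutral Wright–Fisher model. Its forward behaviour has been studied as a model of collapse in [14, 16, 17, 18]. To our knowledge, the inverse problem above has not been considered for $k\ge2$.

For $k=1$ and $m=n$, it is the distinct elements problem. Wu and Yang [22] determined the risk of that problem up to constants in the exponent. For a subsample that keeps each token with probability $p$, Polyanskiy and Wu [11] showed that the risk is $m^{-\frac12\min\{p/(1-p),1\}}$ up to logarithmic factors. Jana, Polyanskiy and Wu [3] showed that the whole count distribution is recoverable when $p\log m\to\infty$. These works treat one round of sampling, and they do not determine the limiting risk when $p\log m$ converges.

Appendix A credits the techniques we borrow, and Appendices B–D contain the proofs.

## 2 Problem setting

Throughout, $n\ge m\ge2$ and $k\ge1$. In asymptotic statements, $m\to\infty$ and $n/m\to\tau\in[1,\infty]$.

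### 2.1 Profiles and risk

The *profile* $\pi=\pi(S_0)$ is given by $\pi_j=\#\{v:N_{0,v}=j\}/m$. Thus $\mathrm{uniq}_0/m=1-\pi_0$.

Let $\mathcal P$ be the set of probability measures on $\{0,1,\dots,\infty\}$, with the topology of convergence of each $\pi_j$, $j<\infty$. This space is compact. Limits of profiles lie in the closed subset $\mathcal P_\tau$ of measures with mean at most $\tau$.

**Definition 1.** The risk of recovering $F:\mathcal P\to\mathbb R$ from generation $k$ is

$$
R_k(F)=\inf_{\widehat F}\ \sup_{S_0}\ \mathbb E\,\big|\widehat F(S_k)-F(\pi(S_0))\big|.
$$

We write $R_k$ when $F(\pi)=1-\pi_0$.

Since $\mathrm{uniq}_k$ is observed, $mR_k$ is also the minimax error in counting the forgotten words. Clearly $R_k\le1/2$. The risk is nondecreasing in $k$, because $S_{k+1}$ can be simulated from $S_k$.

### 2.2 Generating functions and harmonic measure

Let $f(s)=e^{s-1}$, and let $f_k$ be its $k$-th iterate. Then

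$$
f_k(s)^j=\sum_{i\ge0}P_j(i)s^i
$$

generates the $k$-step transition probabilities of the Poisson process $Z_{t+1}\sim\mathrm{Poi}(Z_t)$ of [18]. In the notation there, $f_k(0)=e^{-g_k}$. Forgetting is governed by this single value, whereas recovery depends on $f_k$ over the whole unit disc $\mathbb D$.

Put $K_k=f_k(\overline{\mathbb D})$. Let $\omega_k(z)$ be the probability that planar Brownian motion from $z$ hits $K_k$ before leaving $\mathbb D$. Given that it does, let $\mu_{k,z}$ be the law of $f_k^{-1}$ of the hitting point. This is well defined because $f$ is injective on $\overline{\mathbb D}$. We write $\omega_k=\omega_k(0)$ and $\mu_k=\mu_{k,0}$.

### 2.3 Laguerre transform

Let $L_j(x)=\sum_{l=0}^j\binom jl(-x)^l/l!$. We use the standard facts that $|L_j(x)|\le e^{x/2}$ for $x\ge0$, and that $L_j(x)\to0$ as $j\to\infty$ for $x>0$ [19]. For $\pi\in\mathcal P$, set

$$
G_\pi(z)=\sum_{j<\infty}\pi_jz^j,\qquad \mathcal L_\pi(x)=\sum_{j<\infty}\pi_jL_j(x).
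$$

**Definition 2.** Let $d_c(\pi,\pi')=\int_0^c|\mathcal L_\pi-\mathcal L_{\pi'}|\,dx$. We write $\pi\sim_c\pi'$ if $d_c(\pi,\pi')=0$.

By dominated convergence, $d_c$ is continuous on $\mathcal P^2$.

## 3 Recovery from generation $k$

### 3.1 Forgotten mass

We begin with an easy case. Let $M_k=\sum_v\Theta_{0,v}\mathbf 1\{N_{k,v}=0\}$, and let $U$ be the number of words that occur exactly once in $S_k$.

**Proposition 1.** There is an absolute constant $C$ such that, for every $S_0$,

$$
\mathbb E\left|\frac{f_k(0)}{f_k'(0)}\cdot\frac Un-M_k\right|\le Ck^3\sqrt{\frac{\log n}{n}}.
$$

For $k=1$ this is the Good–Turing estimator [2].

### 3.2 Forgotten vocabulary

Let $\mathcal Q$ be the set of probability vectors on $\{0,\dots,n\}$ with mean $n/m$. We estimate the profile by least squares:

$$
\widehat\pi\in\arg\min_{\alpha\in\mathcal Q}\int\Big|G_\alpha(f_k(s))-\frac1m\sum_vs^{N_{k,v}}\Big|^2d\mu_k(s).\tag{2}
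$$

Write $H_k=\sum_{t=1}^k1/t$.

**Theorem 1.** For all $m,n,k$ and $S_0$,

$$
\mathbb E|\widehat\pi_0-\pi_0|\le12\,m^{-\omega_k/2},\qquad\text{where}\quad\frac1{k+H_k/2}\le\omega_k\le\frac1k\quad\text{and}\quad\omega_k<1.
$$

The exponent is optimal: if $k=o(\log m)$, then $R_k=m^{-(1+o(1))\omega_k/2}$.

A larger $n$ delays total collapse, but it does not appear in this rate. The hardest corpora have many rare words and spend their remaining tokens on a frequent one.

### 3.3 What survives logarithmically many generations

**Theorem 2.** Suppose that $(\log m)/k\to c\in(0,\infty)$.

**(a)** The estimator (2) satisfies $\sup_{S_0}\mathbb E\,d_c(\widehat\pi,\pi(S_0))\to0$.

**(b)** Let $\pi,\pi'\in\mathcal P_\tau$ with $\pi\sim_c\pi'$. There are random corpora $S_0,S_0'$ whose profiles converge in probability to $\pi,\pi'$, and for which the total variation distance between the laws of $S_k$ and $S_k'$ tends to $0$.

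**(c)** For every continuous $F:\mathcal P\to\mathbb R$,

$$
R_k(F)\longrightarrow\frac12\max\big\{F(\pi)-F(\pi'):\ \pi,\pi'\in\mathcal P_\tau,\ \pi\sim_c\pi'\big\}.
$$

The following heuristic is not used in the proof. Laguerre polynomials diagonalize the critical linear birth–death process [4], a continuous-time analogue of $Z_t$. Its mode $x$ is damped by $e^{-kx/2}$, and so drops below the sampling noise $m^{-1/2}$ at $x=(\log m)/k$.

## 4 Applications

### 4.1 The transition for the vocabulary

Let $\rho_\tau(c)$ be the limit in Theorem 2(c) for $F(\pi)=1-\pi_0$.

**Corollary 1.** For an absolute constant $c_0>0$,

$$
c_0(1+c)^{-3}e^{-c/2}\le\rho_\tau(c)\le e^{-c/2},\qquad\lim_{c\downarrow0}\rho_\tau(c)=\tfrac12 .
$$

Hence $R_k\to0$ if and only if $k=o(\log m)$, and $R_k\to1/2$ if $k/\log m\to\infty$.

### 4.2 Zipfian and light-tailed corpora

Theorem 2 also applies to individual limiting profiles.

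**Corollary 2.** Let $(\log m)/k\to c\in(0,\infty)$, and let $\pi\in\mathcal P_\tau$ have $\pi_\infty=0$.

**(a)** Suppose $\sum_j\pi_je^{\delta\sqrt j}<\infty$ for some $\delta>0$. Then $\widehat\pi\to\pi$ in probability whenever $\pi(S_0)\to\pi$.

**(b)** Suppose $\pi_j\ge\delta e^{-j^\gamma}$ for all $j\ge1$, with $\delta>0$ and $0<\gamma<1/2$. Then some $\pi'\in\mathcal P_\tau$ with $\pi_0'\ne\pi_0$ is indistinguishable from $\pi$ in the sense of Theorem 2(b).

Zipf's law gives polynomially decaying $\pi_j$, so it falls under (b) for every $c$.

### 4.3 The equivalent number of original tokens

**Corollary 3.** Replace $S_k$ by $pn$ tokens drawn without replacement from $S_0$, where $p\log m\to c\in(0,\infty)$. Then Theorem 2 still holds, with $f_k(s)$ replaced by $1-p+ps$. In particular, when $(\log m)/k\to c$, generation $k$ and a subsample of $\lfloor n/k\rfloor$ tokens have the same limiting risk for every continuous $F$.

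**Comparison with lower bounds for subsampling.** The tokens of $S_0$ with descendants in $S_k$ form a uniform subsample. Its size is $(2+o(1))n/k$ in probability, by Lemmas 1 and 2 at $s=0$. Revealing these ancestors would reduce our lower bounds to lower bounds for subsampling. By Corollary 3 this reduction is not sharp: the ancestors determine $\mathcal L_\pi$ on $[0,2c]$, while their descendants determine it only on $[0,c]$.

## 5 Discussion

Recursive training can take order $n$ generations to reduce a corpus to one word. The evidence of how many words were lost fades much sooner, after order $\log m$ generations.

Our results are limited to the unigram model with known $k$ and no fresh data. We have no closed form for $\rho_\tau$, and we have not determined the lower-order factor in Theorem 1. It would also be interesting to know how long light-tailed profiles remain recoverable, and whether the contexts in a higher-order model help.

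## Appendix A. Related work

Logarithmic horizons are familiar from estimating the unseen. Support size can be estimated from order $m/\log m$ samples and no fewer [21], which sharpened the lower bound of [13]. New species can be predicted a logarithmic factor beyond the sample size [9]. In population genetics, lower bounds are known for recovering past population sizes [5, 20]. In our problem that size is known, and the unknown is the initial composition.

Bounding a recovery error by analytic continuation goes back to [7, 10]. The minimum distance estimator and the test function $\exp(-a\frac{1+z}{1-z})$, with its Laguerre coefficients, are used for subsampling in [3]; see also [11]. The coordinate $1/(1-s)$ is classical for critical branching processes [1]. Lemma 7 is a standard discretization of a potential, and Lemma 8 is a standard approximate identity argument.

The main new step is Lemma 5. It controls total variation for the exact recursion, in which the fixed corpus size couples all words in every generation.

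## Appendix B. Analysis of the estimators

Put $w=w(z)=1/(1-z)$. This maps $\mathbb D$ onto $\{\operatorname{Re}w>1/2\}$, and $w(0)=1$. The set $\{\operatorname{Re}w\ge a\}\cup\{1\}$ is a disc of radius $1/(2a)$ in the $z$-plane.

**Lemma 1.** For $s\in\overline{\mathbb D}\setminus\{1\}$,

$$
\frac k2\le\operatorname{Re}w(f_k(s))-\operatorname{Re}w(s)\le\frac k2+\frac{H_k}4 .\tag{3}
$$

Consequently,

$$
\Big\{\operatorname{Re}w\ge\tfrac{k+1}2+\tfrac{H_k}4\Big\}\subset K_k\setminus\{1\}\subset\Big\{\operatorname{Re}w\ge\tfrac{k+1}2\Big\}.
$$

Moreover $\omega_k<1$, and for $z\in\mathbb D\setminus K_k$,

$$
\frac{2\operatorname{Re}w(z)-1}{k+H_k/2}\le\omega_k(z)\le\frac{2\operatorname{Re}w(z)-1}{k}.\tag{4}
$$

*Proof.* We have $w(f(s))=w(s)+\kappa(1-s)$, where

$$
\kappa(y)=\frac1{1-e^{-y}}-\frac1y=\frac12+\sum_{l\ge1}\Big(\frac1{y+2\pi\mathrm il}+\frac1{y-2\pi\mathrm il}\Big).
$$

For $y=1-s$ we have $\operatorname{Re}y\ge0$ and $|\operatorname{Im}y|\le1$. Therefore

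$$
0\le\operatorname{Re}\kappa(y)-\frac12\le2\operatorname{Re}y\sum_{l\ge1}(2\pi l-1)^{-2}\le\frac{\operatorname{Re}y}8\le\frac1{8\operatorname{Re}w(s)}.
$$

The left inequality gives $\operatorname{Re}w(f_t(s))\ge(t+1)/2$. Summing both inequalities along the orbit gives (3), and hence the second inclusion.

The half-plane $\{\operatorname{Re}w>(k+1)/2+H_k/4\}$ avoids $\partial K_k=f_k(\partial\mathbb D)$ by (3). It contains $f_k(s)$ for real $s$ just below $1$, so it lies in $K_k$. This gives the first inclusion.

Now (4) is the gambler's ruin formula for the harmonic function $\operatorname{Re}w$. Finally, $\omega_k<1$ because $K_k\subset K_1$ is a compact subset of $\{\operatorname{Re}z>0\}$. ∎

**Lemma 2.** For any $S_0$, any set $W$ of words and $|s|\le1$,

$$
\Big\|\sum_{v\in W}\big(s^{N_{k,v}}-f_k(s)^{N_{0,v}}\big)\Big\|_{L^4}\le6k\sqrt{|W|}.
$$

Taking Fourier coefficients on $|s|=1$ gives, for each $i$,

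$$
\mathbb E\Big|\#\{v\in W:N_{k,v}=i\}-\sum_{v\in W}P_{N_{0,v}}(i)\Big|\le6k\sqrt{|W|}.\tag{5}
$$

*Proof.* With $s_t=f_{k-t}(s)$, the sum telescopes into

$$
\sum_{t=1}^k\sum_{v\in W}\big(s_t^{N_{t,v}}-f(s_t)^{N_{t-1,v}}\big).
$$

So it suffices to treat $k=1$. List $W$ in any order and split it into three groups: a maximal initial segment with at most $n/2$ tokens, the next word, and the rest. The single word contributes at most $2$.

Each of the other groups has $\Lambda\le n/2$ tokens. Compare its new counts with independent $\mathrm{Poi}(N_{0,v})$ variables. At an outcome with sum $x$, the likelihood ratio is

$$
\frac{\Pr(\mathrm{Poi}(n-\Lambda)=n-x)}{\Pr(\mathrm{Poi}(n)=n)}\le\frac{e\sqrt n}{\sqrt{2e(n-\Lambda)}}<2 .
$$

Here we used Stirling's bound and $\max_x\Pr(\mathrm{Poi}(\lambda)=x)\le(2e\lambda)^{-1/2}$.

Under the Poisson law, the summands are independent and centered, with modulus at most $2$ and variance at most $1$. Their sum has fourth moment at most $4|W|+3|W|^2\le7|W|^2$. So the group contributes at most $14^{1/4}\sqrt{|W|}\le2\sqrt{|W|}$. ∎

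**Lemma 3.** Let $h=G_{\pi'}-G_\pi$. If $\pi\sim_c\pi'$, then $|h|\le2e^{-c(\operatorname{Re}w-1/2)}$ on $\mathbb D$. Conversely, if $he^{cw}$ is bounded on $\mathbb D$, then $\pi\sim_c\pi'$.

*Proof.* Since $\int_0^\infty e^{-wx}L_j(x)\,dx=z^j/w$, we have

$$
\frac{h(z)}w=\int_0^\infty e^{-wx}\ell(x)\,dx,\qquad\ell=\mathcal L_{\pi'}-\mathcal L_\pi,\quad|\ell(x)|\le2e^{x/2}.
$$

Suppose $\ell=0$ on $[0,c]$. Then $|he^{c(w-1/2)}|$ is at most $4|w|$ for $\operatorname{Re}w\ge1$. It is bounded for $1/2\le\operatorname{Re}w\le1$, and is at most $2$ on $\operatorname{Re}w=1/2$. The Phragmén–Lindelöf principle gives the first claim.

If $he^{cw}$ is bounded, then $e^{cw}h/w$ belongs to the Hardy space $H^2(\operatorname{Re}w>1)$. By the Paley–Wiener theorem, it is the Laplace transform of a function on $[0,\infty)$. Uniqueness of Laplace transforms shows that $\ell$ is supported on $[c,\infty)$. ∎

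**Proof of Proposition 1.** Let $\overline M=\frac1n\sum_vN_{0,v}f_k(0)^{N_{0,v}}$. By (3), $f_t(0)\ge t/(t+2)$, so

$$
\frac{f_k'(0)}{f_k(0)}=\prod_{t=1}^{k-1}f_t(0)\ge\frac2{k(k+1)}.
$$

Since $P_j(1)=jf_k(0)^{j-1}f_k'(0)$, (5) shows that the estimator is within $6k^3/\sqrt n$ of $\overline M$ in $L^1$.

It remains to compare $M_k$ with $\overline M$. Let $A=(k+1)\log n$. We have $\Pr(N_{k,v}=0)\le f_k(0)^{N_{0,v}}$ by [18, Theorem 1], and $f_k(0)\le1-1/(k+1)$ by (3). So words with $N_{0,v}>A$ contribute at most $1/n$ to each of $\mathbb EM_k$ and $\overline M$.

For the other words, apply (5) with $i=0$ to the sets $\{v:l\le N_{0,v}\le A\}$, which have size at most $n/l$. Summing over $l$ bounds their contribution to $\mathbb E|M_k-\overline M|$ by $12k\sqrt{A/n}$. ∎

**Proof of the upper bound in Theorem 1.** Let $h=(G_{\widehat\pi}-G_\pi)/2$, so that $|h|\le1$ on $\overline{\mathbb D}$. Put $\mathcal E=\|h\circ f_k\|_{L^2(\mu_k)}$. The minimality of $\widehat\pi$, the triangle inequality and Lemma 2 give $\mathbb E\,\mathcal E\le6k/\sqrt m$.

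The function $\log|h|$ is subharmonic and nonpositive. Stopping Brownian motion when it leaves $\mathbb D\setminus K_k$ and applying Jensen's inequality gives

$$
|h(z)|\le\|h\circ f_k\|_{L^2(\mu_{k,z})}^{\,\omega_k(z)},\qquad z\in\mathbb D\setminus K_k.\tag{6}
$$

At $z=0$, concavity yields $\mathbb E|\widehat\pi_0-\pi_0|\le2(6k/\sqrt m)^{\omega_k}$. Finally $(6k)^{\omega_k}\le(6k)^{1/k}\le6$. The bounds on $\omega_k$ are in Lemma 1. ∎

**Proof of Theorem 2(a).** With probability at least $1-1/\log m$, we have $\mathcal E\le6k(\log m)/\sqrt m$. By compactness, it suffices to show that every limit point $(\pi',\pi'')$ of pairs $(\widehat\pi,\pi)$ obeying this bound satisfies $\pi'\sim_c\pi''$.

Fix $z\in\mathbb D$. For large $k$, the fixed strip $\{1/2<\operatorname{Re}w<\operatorname{Re}w(z)+1\}$ contains $0$ and $z$ and avoids $K_k$. Harnack's inequality then gives $\mu_{k,z}\le C_z\mu_k$. By (4) and (6),

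$$
|h(z)|\le\big(m^{-1/2+o(1)}\big)^{(1+o(1))(2\operatorname{Re}w(z)-1)/k}\longrightarrow e^{-c(\operatorname{Re}w(z)-1/2)}.
$$

Lemma 3 completes the proof. ∎

## Appendix C. Indistinguishable corpora

We first show that every final count is reached from a flat spread of initial counts.

**Lemma 4.** For all $i,k\ge1$, we have $\sum_{j\ge1}P_j(i)\ge2/3$.

*Proof.* Write $\kappa(1-z)=\sum_l\kappa_lz^l$. Take the coefficient of $s^i$ in $w(f_k(s))=w(s)+\sum_{t<k}\kappa(1-f_t(s))$ to get

$$
\sum_{j\ge1}P_j(i)=1+\sum_{l\ge1}\kappa_l\sum_{t=0}^{k-1}\Pr(Z_t=i\mid Z_0=l).
$$

The process $\min(Z_t,i)$ is a nonnegative supermartingale with initial value at most $l$. At each visit to $i$, its expected drop is $\mathbb E(i-\mathrm{Poi}(i))_+$. By Jensen's inequality this is nondecreasing in $i$, so it is at least $1/e$. Hence the inner sum is at most $el$.

Replacing the Taylor coefficients of $\kappa(y)-1/2$ by their absolute values gives $\tilde\kappa(y)=1/y-\frac12\cot(y/2)$. Therefore

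$$
e\sum_ll|\kappa_l|\le e\,\tilde\kappa'(2)=\tfrac e4\cot^21<\tfrac13 .\qquad∎
$$

**Lemma 5.** Fix $\epsilon,\eta\in(0,1/2)$. Let $D=\lfloor m^{\epsilon/20}\rfloor$ and $k\le D$. Let $\alpha,\alpha'$ be probability vectors on $\{0,\dots,D\}$, depending on $m$, such that

- $\alpha_0,\alpha_0'\ge\eta$, and both means are at most $(1-\eta)n/m$;
- $h=G_{\alpha'}-G_\alpha$ satisfies $|h|\le m^{-1/2-\epsilon}$ on $K_k$.

Then there are random corpora $S_0,S_0'$ for which the total variation distance between the laws of $S_k$ and $S_k'$ tends to $0$. Moreover, $\pi_j(S_0)-\alpha_j\to0$ in probability for each $j$, and

$$
\mathbb E\,|\pi_0(S_0)-\alpha_0+D^{-8}|=O(m^{-1/2}).
$$

The same holds for $S_0'$ and $\alpha'$.

*Proof.* Put $I=D^2$ and $B=D^4$. Constants may depend on $\epsilon$ and $\eta$. "Negligible" means smaller than every power of $1/m$.

*Step 1: interpolating priors.* For $u\in[0,1]$ and $1\le j\le B$, let

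$$
\nu_j=(1-u)\alpha_j+u\alpha_j'+B^{-3},\qquad X_j\sim\mathrm{Poi}(m\nu_j)\ \text{independently}.
$$

Create $X_j$ *ordinary* words with count $j$, and give the ordinary words distinct uniformly random labels from $\{2,\dots,m\}$. Assign the remaining $T$ tokens to word $1$, the *filler*. If the ordinary words do not fit, make every token a filler.

By Bernstein's inequality, the event $\mathcal G=\{\sum_jX_j\le m-2,\ \sum_jjX_j\le(1-\eta/2)n\}$ fails with negligible probability. On $\mathcal G$ we have $T\ge\eta m/2$. The corpora for $u=0$ and $u=1$ have the stated profiles.

For $i\ge1$, let $\Phi_i$ count the ordinary words that occur $i$ times in $S_k$. The law of $S_k$ is invariant under permutations of positions and of the labels $2,\dots,m$. So its conditional law given $\Phi$ is uniform, whatever $u$ is. It therefore suffices to show that $V(u)=\mathbb E\psi(\Phi)$ satisfies $V'(u)=o(1)$, uniformly in $u$ and in $|\psi|\le1$.

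*Step 2: adding one word.* Each token copies a uniformly chosen position of the previous generation. Let $\xi_l$ be the number of descendants in $S_k$ of position $l$ of $S_0$. The vector $\xi$ is exchangeable and independent of $S_0$. It has the law of the generation-$k$ counts for a corpus of $n$ distinct words.

Given $S_0$ and $\xi$, let $Q_j(i)$ be the probability that $j$ filler positions, drawn without replacement, have $i$ descendants in total. Off $\mathcal G$, set $Q_j=P_j$. Relabelling these positions creates one more ordinary word with count $j$, and changes $\Phi$ to $\Phi+e_i$. Here $e_i$ is a unit vector and $e_0=0$.

For $Y\sim\mathrm{Poi}(\lambda)$, we have $\partial_\lambda\mathbb Eg(Y)=\mathbb E[g(Y+1)-g(Y)]$ and $\mathbb E[Yg(Y)]=\lambda\mathbb Eg(Y+1)$. Apply these to each $X_j$, and use $\sum_jh_j=0$, where $h_j=\alpha'_j-\alpha_j$. Up to negligible errors,

$$
V'(u)=m\sum_{j=0}^Dh_j\,\mathbb E\sum_{i\ge0}Q_j(i)\,\psi(\Phi+e_i),\tag{7}
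$$

$$
\mathbb E[\Phi_i\psi(\Phi)]=m\sum_{j=1}^B\nu_j\,\mathbb E[Q_j(i)\,\psi(\Phi+e_i)],\qquad i\ge1.\tag{8}
$$

*Step 3: comparing $Q_j$ with $P_j$.* For $|s|=1$, write $\widehat Q_j(s)=\sum_iQ_j(i)s^i$ and $\varphi=\widehat Q_1$. Lemma 2, applied to $\xi$ and the filler positions, gives

$$
\|\varphi(s)-f_k(s)\|_{L^4}\le CD/\sqrt m.\tag{9}
$$

Now draw $j\le B$ filler positions *with* replacement, and let $Y$ count the coinciding pairs. We have $0\le\mathbf 1\{Y=0\}-(1-Y)\le\binom Y2$ and $\mathbb E\binom Y2\le j^4/T^2$. Conditioning on $Y=0$ gives, on $\mathcal G$,

$$
\widehat Q_j(s)=\varphi(s)^j+\binom j2\frac{\varphi(s)^2-\varphi(s^2)}T\varphi(s)^{j-2}+O\Big(\frac{j^4}{m^2}\Big).\tag{10}
$$

By (9), (10) and Fourier inversion,

$$
\mathbb E|Q_j(i)-P_j(i)|\le CBD/\sqrt m\qquad(j\le B).\tag{11}
$$

The signed combination in (7) needs a bound better than $1/m$. By (10), on $\mathcal G$,

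$$
\sum_jh_j\widehat Q_j(s)=h(\varphi(s))+\frac{\varphi(s)^2-\varphi(s^2)}{2T}\,h''(\varphi(s))+O(D^4/m^2).
$$

Pommerenke's inequality [12] states that a polynomial $g$ of degree $d$ satisfies

$$
\max_K|g'|\le\frac{ed^2}{2\operatorname{cap}K}\max_K|g|
$$

on every connected compact set $K$ of positive logarithmic capacity. By Lemma 1, $K_k$ contains a disc of radius $1/(2k+2)$. Hence, on $K_k$,

$$
|h'|\le CD^3m^{-1/2-\epsilon},\qquad|h''|\le CD^6m^{-1/2-\epsilon}.
$$

Also $|h'''|\le2D^3$ on $\overline{\mathbb D}$. Expand $h$ and $h''$ around $f_k(s)\in K_k$, bound the remainders by $h'''$, and use (9). This gives

$$
\mathbb E\Big|\sum_jh_j\widehat Q_j(s)-h(f_k(s))\Big|\le C\big(D^4m^{-1-\epsilon}+D^8m^{-3/2}\big).
$$

Let $\Delta_i=\sum_jh_jP_j(i)$ be the coefficients of $h\circ f_k$. Then, for every $i$,

$$
\mathbb E\Big|\sum_jh_jQ_j(i)-\Delta_i\Big|\le CD^8m^{-1-\epsilon},\qquad|\Delta_i|\le m^{-1/2-\epsilon}.\tag{12}
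$$

*Step 4: large final counts.* Take $s=1+1/(2k)$. The inequality $e^x-1\le x/(1-x)$ for $0\le x<1$ gives $f_t(s)\le1+1/(2k-t)$ for $t\le k$. Iterating $(1+x/n)^n\le e^x$ gives $\mathbb Es^{\xi_1+\dots+\xi_j}\le f_k(s)^j$.

So for $j\le D$, both $\sum_{i>I}P_j(i)$ and $\mathbb E\sum_{i>I}Q_j(i)$ are at most $(1+1/k)^Ds^{-I}\le e^{1-D/3}$, which is negligible. Since $\sum_i\Delta_i=h(1)=0$, (7) and (12) yield

$$
V'(u)=m\sum_{i=1}^I\Delta_i\big(\mathbb E\psi(\Phi+e_i)-\mathbb E\psi(\Phi)\big)+O(D^{10}m^{-\epsilon}).\tag{13}
$$

*Step 5: one extra word is hard to detect.* Let $1\le i\le I$ and $\lambda_i=m\sum_{j=1}^B\nu_jP_j(i)$. We have $P_j(i)\le2^If_k(1/2)^j$, and (3) gives $f_k(1/2)\le1-1/(k+2)$. So $\sum_{j>B}P_j(i)$ is negligible, and Lemma 4 gives $\lambda_i\ge m/(2B^3)$ for large $m$.

By (5) and $\operatorname{Var}\sum_jX_jP_j(i)\le m$, we have $\mathbb E|\Phi_i-\lambda_i|\le CD\sqrt m$. Thus the left side of (8) is $\lambda_i\mathbb E\psi(\Phi)+O(D\sqrt m)$. By (11), its right side is $\lambda_i\mathbb E\psi(\Phi+e_i)+O(BD\sqrt m)$. Hence

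$$
|\mathbb E\psi(\Phi+e_i)-\mathbb E\psi(\Phi)|\le CB^4D/\sqrt m=CD^{17}/\sqrt m .
$$

Substituting this and (12) into (13) gives $|V'(u)|\le CD^{19}m^{-\epsilon}\to0$. ∎

## Appendix D. Lower bounds and applications

### D.1 Test functions

**Lemma 6.** Fix $\beta\in(0,1)$. For $a\ge0$, let

$$
\chi_a(z)=\exp\big(-a(w-\tfrac12)-w^\beta\big)=\sum_j\chi_{a,j}z^j.
$$

Then $\chi_a(1)=\chi_a'(1)=0$, and $|\chi_{a,j}|\le C_d(1+a)^d(1+j)^{-d}$ for every integer $d\ge0$. Moreover, $|\chi_{a,j}|\le C_a\exp(-j^{\beta/2}/C_a)$.

*Proof.* We have $d/dz=w^2\,d/dw$ and $\operatorname{Re}w^\beta\ge|w|^\beta\cos(\beta\pi/2)$. So $\chi_a^{(d)}$ is bounded by $C_d(1+a)^d$ on $\mathbb D$ and tends to $0$ at $1$. Cauchy's estimate gives the first bound.

For the second, fix $a$ and take $\delta$ small. On the disc of radius $\delta|w|^{\beta-2}$ around $z\in\mathbb D$, the value of $w$ changes by at most $2\delta|w|^\beta$. So $\chi_a$ is analytic there, with modulus at most $\exp(-|w|^\beta/C)$. Hence

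$$
|\chi_a^{(d)}(z)|\le d!\,\delta^{-d}|w|^{(2-\beta)d}e^{-|w|^\beta/C}\le(C'd^{2/\beta})^d .
$$

Thus $|\chi_{a,j}|\le(2C'd^{2/\beta}/j)^d$ for $d\le j/2$. Take $d$ to be the integer part of a small multiple of $j^{\beta/2}$. ∎

**Lemma 7.** Fix $k$ and $\epsilon>0$. There are $r>1$ and an analytic function $b:r\mathbb D\to\mathbb D$ with real coefficients such that $\theta=\max_{K_k}|b|$ lies in $(0,1)$ and $|b(0)|\ge\theta^{\omega_k+\epsilon}$.

*Proof.* Let $v(z)$ be the probability of hitting $K_k$ from $z$ before leaving $r\mathbb D$. As $r\downarrow1$, $v(0)\downarrow\omega_k$. Choose $r$ with $v(0)<\omega_k+\epsilon$.

Every point of the continuum $K_k$ is regular, so $v=1$ on $K_k$. Also, $v$ is the Green potential of a finite equilibrium measure $\sigma$ on $K_k$ [8, Chapter 8]:

$$
v(z)=-\int\log|b_\zeta(z)|\,d\sigma(\zeta),\qquad b_\zeta(z)=\frac{r(z-\zeta)}{r^2-\bar\zeta z}.
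$$

Approximate $\sigma$ weakly by measures with $N$ equal atoms $\zeta_1,\dots,\zeta_N\in K_k$, and call their potentials $v_N$. Since $0\notin K_k$, we have $v_N(0)\to v(0)$. Lower semicontinuity of the kernel gives $\liminf_N\min_{K_k}v_N\ge1$, which is the principle of descent [15].

Since $K_k$ is symmetric about the real axis, $b=\prod_lb_{\zeta_l}b_{\bar\zeta_l}$ works for large $N$. ∎

For the next lemma, let $\mathcal I$ be either of the following spaces of real power series:

- those with $\|h\|=\sum_j|h_j|<\infty$ and $h(1)=0$;
- those with $\|h\|=\sum_j(1+j)|h_j|<\infty$ and $h(1)=h'(1)=0$.

**Lemma 8.** For $h\in\mathcal I$, $\delta>0$ and $d\ge1$, there is a real polynomial $q$ divisible by $(1-z)^d$ with $\|qh-h\|\le\delta$.

*Proof.* Let $A_J=\frac1J\sum_{l<J}z^l$. Multiplication by $A_J$ has norm at most $3$ on $\mathcal I$. This is clear for the first space. For the second, use

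$$
(hA_J)'=h'A_J+\frac h{1-z}\,(A_J-z^{J-1}),
$$

and note that the coefficients of $h/(1-z)$ have absolute sum at most $\sum_jj|h_j|$.

For polynomials $h\in\mathcal I$, the identity $(1-z)A_J=(1-z^J)/J$ gives $\|hA_J^2\|=O(1/J)$. Such polynomials are dense in $\mathcal I$, so $(1-A_J^2)h\to h$ for every $h\in\mathcal I$. The factor $1-A_J^2$ vanishes at $1$. Apply this step $d$ times. ∎

Given a real series $h$ with $h(1)=0$, define $\alpha^\pm_j=(h_j)_\pm$ for $j\ge1$, and put the remaining mass at $0$. We call $\alpha^\pm$ the *pair of $h$*. When these are probability vectors, $G_{\alpha^+}-G_{\alpha^-}=h$.

### D.2 Proof of the lower bound in Theorem 1

By passing to subsequences, we may assume that $k$ is fixed or that $k\to\infty$. Fix a small $\epsilon>0$ and an integer $d>1+20/\epsilon$. Below, $c_1>0$ is a small constant independent of $m$.

If $k$ is fixed, take $b$ and $\theta$ from Lemma 7. Let $l$ be the least integer with $\theta^l\le m^{-1/2-\epsilon}$, and put $h=c_1(1-z)b^l$. Its coefficients are $O(c_1r^{-j})$, and

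$$
|h(0)|\ge m^{-(1/2+\epsilon)(\omega_k+\epsilon)-o(1)}.
$$

If $k\to\infty$, let $a=(1+2\epsilon)(\log m)/k$, which tends to infinity. Put $h=c_1(1+a)^{-d}\chi_a$ with $\beta=1/2$. By Lemma 1, $|\chi_a|\le e^{-ak/2}=m^{-1/2-\epsilon}$ on $K_k$. Also

$$
|h(0)|=e^{-(1+o(1))a/2}=m^{-(1+2\epsilon+o(1))\omega_k/2}.
$$

In both cases, for large $m$,

$$
h(1)=0,\qquad\sum_jj|h_j|\le\tfrac12,\qquad\sum_{j>D}|h_j|\le\tfrac1m,\qquad\max_{K_k}|h|\le\tfrac12m^{-1/2-\epsilon}.
$$

So Lemma 5 applies, with $\eta=1/4$, to the pair of $\sum_{j=1}^Dh_j(z^j-1)$. Averaging the risk over the two priors gives

$$
R_k\ge\big(\tfrac12-o(1)\big)|h(0)|-O(m^{-1/2}).
$$

Since $\omega_k<1$, we have $\sqrt m\,|h(0)|\to\infty$ when $\epsilon$ is small. Letting $\epsilon\downarrow0$ completes the proof. ∎

### D.3 Proof of Theorem 2(b) and (c)

**(b)** Let $h=G_{\pi'}-G_\pi$. By Lemma 3, $h$ vanishes to every order as $z\uparrow1$. Hence $\pi_\infty=\pi'_\infty$ and $h\in\mathcal I$, where we use the first space if $\tau=\infty$ and the second otherwise. We approximate $h$ by a series with rapidly decaying coefficients, and then apply Lemma 5.

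Fix a small $\delta>0$. The maps $h\mapsto h(1-r+rz)$, $0<r<1$, are contractions on $\mathcal I$. They converge strongly to the identity as $r\uparrow1$, since they do so on polynomials. Choose $r$ so that $g(z)=h(1-r+rz)$ satisfies $\|g-h\|\le\delta/2$.

Choose $\epsilon\in(0,1/2)$ with $1/2+\epsilon<1/(2r)$, and an integer $d>1+20/\epsilon$. By Lemma 8, there is $h^*=qg$ with $\|h^*-h\|\le\delta$ and $q$ divisible by $(1-z)^{2d}$. This function has two further properties.

First, $w(1-r+rz)=w(z)/r$. So Lemmas 1 and 3 give

$$
\max_{K_k}|h^*|\le Ce^{-ck/(2r)}=o(m^{-1/2-\epsilon}).
$$

Second, $1-|1-r+rz|^2\ge r(1-r)|1-z|^2$ on $\mathbb D$. Cauchy's estimate gives $|g^{(l)}(z)|\le C_l|1-z|^{-2l}$, so the $d$-th derivative of $h^*$ is bounded on $\mathbb D$. Therefore $h_j^*=O(j^{-d})$ and $\sum_{j>D}|h_j^*|=O(1/m)$.

Let $\sigma$ be $\min(\pi,\pi')$, with all its mass above $J=\lceil1/\delta\rceil$ moved to $J$. For $1\le j\le D$, set

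$$
\alpha_j=(1-3\delta)\big(\sigma_j+(h_j^*)_-\big),\qquad\alpha_j'=(1-3\delta)\big(\sigma_j+(h_j^*)_+\big),
$$

and put the remaining mass at $0$. Then $\alpha_0,\alpha_0'\ge2\delta$. Both means are at most $(1-2\delta)\tau$ if $\tau<\infty$, and are bounded if $\tau=\infty$. Also $G_{\alpha'}-G_\alpha=(1-3\delta)h^*+O(1/m)$ on $\overline{\mathbb D}$.

So Lemma 5 applies with $\eta=\delta$. For $j<J$ and large $m$, we have $|\alpha_j-\pi_j|+|\alpha_j'-\pi_j'|=O(\delta)$. Letting $\delta\to0$ slowly enough with $m$ proves (b).

**(c)** The maximum exists by compactness. The lower bound follows from (b) by averaging the risk over the two priors.

For the upper bound, let $\widehat F$ be the midpoint of the range of $F$ on $\{\alpha\in\mathcal Q:d_c(\alpha,\widehat\pi)\le\delta\}$. By (a), this set contains $\pi(S_0)$ with probability tending to $1$, uniformly in $S_0$. Since $F$ is bounded and continuous,

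$$
\limsup R_k(F)\le\tfrac12\max\{F(\pi)-F(\pi'):\pi,\pi'\in\mathcal P_\tau,\ d_c(\pi,\pi')\le2\delta\}.
$$

Let $\delta\downarrow0$ and use compactness again. ∎

### D.4 Proofs of the corollaries

**Proof of Corollary 1.** The upper bound is Lemma 3 at $z=0$. For the lower bound, take the pair of $c_1(1+c)^{-3}\chi_c$, with $\beta=1/2$ and $c_1$ a small absolute constant. Its members lie in $\mathcal P_1$ by Lemma 6, and they are $\sim_c$-equivalent by Lemma 3. Their masses at $0$ differ by $c_1(1+c)^{-3}e^{-c/2-1}$.

For the limit $c\downarrow0$, let $J\ge2$ and $h=1-1/J-z+z^J/J$. This lies in the second space $\mathcal I$, and both members of its pair have mean $1$. By Lemma 8, choose $q$ divisible by $(1-z)^6$ with $\|qh-h\|\le\delta/2$.

The functions $\tilde h=qh\,e^{-c(w-1/2)}$, $0<c\le1$, have uniformly bounded third derivatives on $\mathbb D$. So their coefficients are uniformly $O(j^{-3})$. By dominated convergence, $\|\tilde h-h\|\le\delta$ for small $c$.

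The members of the pair of $\tilde h/(1+\delta)$ then lie in $\mathcal P_1$ and are $\sim_c$-equivalent. Their masses at $0$ differ by at least $(1-1/J-\delta)/(1+\delta)$. Since $J$ and $\delta$ are arbitrary, $\rho_\tau(c)\to1/2$.

The statements about $R_k$ now follow from Theorem 1 and monotonicity in $k$. ∎

**Proof of Corollary 2.** (a) Suppose $\pi'\sim_c\pi$. By Lemma 3, $G_{\pi'}-G_\pi$ vanishes to every order as $z\uparrow1$. In particular $\pi'_\infty=0$. As $z\uparrow1$,

$$
0\le(z-1)^{-d}\Big(z^j-\sum_{l<d}\binom jl(z-1)^l\Big)\ \uparrow\ \binom jd .
$$

Monotone convergence and induction on $d$ show that $\pi$ and $\pi'$ have the same moments.

Hardy's criterion states that a law on $[0,\infty)$ with $\mathbb Ee^{\delta\sqrt X}<\infty$ is determined by its moments [6]. Hence $\pi'=\pi$. Theorem 2(a) and compactness give $\widehat\pi\to\pi$.

(b) Choose $\beta\in(2\gamma,1)$, and set $\pi'_j=\pi_j+t\chi_{c,j}$. By Lemma 6, for small $t>0$ this is a probability vector with the same mean as $\pi$. It has $\pi'_0>\pi_0$, and $\pi'\sim_c\pi$ by Lemma 3. ∎

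**Proof of Corollary 3.** List the subsample in random order, and let $\xi_l\in\{0,1\}$ indicate that position $l$ is sampled. This vector is exchangeable, is independent of $S_0$, and has a fixed sum. The remaining properties of (1) used in the proof of Theorem 2 change as follows.

- **Lemma 1.** The map $s\mapsto1-p+ps$ sends $w$ to $w/p$. So the inclusions and (4) hold with $k$ replaced by $1/p-1$ and $H_k$ by $0$.
- **Lemma 2.** Compare with keeping each token independently with probability $p$. For a group with $\Lambda\le n/2$ tokens, the likelihood ratio is at most $\max_x\Pr(\mathrm{Bin}(n-\Lambda,p)=x)/\Pr(\mathrm{Bin}(n,p)=pn)$. Both probabilities have order $(pn)^{-1/2}$, so the lemma holds with a constant in place of $6k$.
- **Lemma 4.** Now $\sum_jP_j(i)=1/p$.
- **Lemma 5.** The tails in Step 4 vanish because $\xi_l\le1$. In Step 5, $f_k(1/2)$ becomes $1-p/2$.

With these replacements, the rest of the proof of Theorem 2 is unchanged. ∎
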